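# A Rank Condition for Deep Features in Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural instrumental variable (IV) methods are applied to treatments with far more coordinates than the instrument. In this regime the completeness assumption of nonparametric IV theory can fail, and it is unclear whether the fitted networks are identified. We settle this question for first stages $X=g(Z)+V$, where $V$ is a finite location mixture of Gaussians and $g$ is any analytic elementary function, such as a polynomial or a tanh network. All ReLU networks, of every depth and width, are identified if and only if affine functions are. A scalar instrument can therefore suffice in any dimension. For each architecture with bounded weights, deep feature IV regression then converges uniformly at a polynomial rate. This includes first stages under which no fixed-feature estimator is uniformly consistent for a single neuron. For one hidden layer of $k\ge2$ units and a sufficiently rich polynomial first stage, the minimax squared error is $n^{-3/(4k-2)}$ up to logarithms, whatever the dimensions.

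## 1 Introduction

IV regression recovers the effect of a confounded treatment from the variation that an instrument induces in it. When the treatment is high-dimensional, little of this variation is available. Suppose, for example, that an airline sets a hundred fares, and that the only instrument is the cost of fuel. As this cost changes, the expected fares trace out a curve in $\mathbb R^{100}$. We would like to learn demand at all fare vectors from its averages along that curve.

For a linear demand function, the classical *rank condition* says that this is possible exactly when the curve lies in no hyperplane. Nonlinear functions of the fuel cost then serve as additional instruments (Kelejian, 1971).

For nonlinear effects, one approach is to assume *completeness*, which means that conditional expectation given the instrument is injective. The usual sufficient conditions require at least as many instruments as treatments (Newey and Powell, 2003; D'Haultfœuille, 2011). Complete distributions with fewer instruments exist (Andrews, 2017), but this does not decide whether a given first stage is complete. Even under completeness, Gaussian first-stage noise leads to logarithmic rates over smoothness classes (Chen and Reiss, 2011).

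Another approach adds structure, such as covariates that shift the first stage (Caetano and Escanciano, 2021), sparse linear effects (Pfister and Peters, 2022), or a low-dimensional representation of the treatment (Lin et al., 2025; Bing et al., 2026).

Xu et al. (2021) instead learn neural features within two-stage least squares. Their method, deep feature IV regression (DFIV), performs well in an experiment with a 4096-dimensional treatment and a 3-dimensional instrument. Their consistency theorem, however, presupposes identification and a finite measure of ill-posedness over the network class. Later polynomial rates for neural IV estimators assume mild ill-posedness through a link condition (Kim et al., 2025; Kang et al., 2026). None of these results explains whether a network can be recovered when completeness fails.

We show that it can. For a dense family of additive first stages, the rank condition of the linear model identifies every ReLU network, and hence every continuous piecewise affine function. No genericity, sparsity or bound on the network size is needed. We also prove a Hölder stability inequality for each architecture, which gives polynomial rates for DFIV, and we determine the exact exponent for shallow networks. The underlying reason is that Gaussian smoothing turns the kinks of a network into iterated error functions, and these cannot cancel along an elementary curve that spans the space.

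Section 2 sets out the model and the estimator. Section 3 states the results, and Section 4 gives examples and counterexamples. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Problem Setting

The treatment $X\in\mathbb R^d$, outcome $Y\in\mathbb R$ and instrument $Z\in[-1,1]^r$ satisfy
$$Y=f_{\rm struct}(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0 .$$
Writing $Tf=\mathbb E[f(X)\mid Z]$, we have $\mathbb E[Y\mid Z]=Tf_{\rm struct}$. A class of functions is *identified* if $T$ is injective on it, up to null sets. We denote the $L_2$ norms by $\|\cdot\|_{P(X)}$ and $\|\cdot\|_{P(Z)}$.

We call $g:[-1,1]^r\to\mathbb R^d$ *elementary* if it has two properties. First, it is real analytic on a neighbourhood of the cube. Second, near some interior point $z_0$, it can be computed from $z$ and complex constants by finitely many additions, multiplications, divisions, exponentials and logarithms, all nonsingular at $z_0$. Examples are polynomials, trigonometric polynomials, finite Gaussian kernel expansions, and tanh, sigmoid or softplus networks of any depth.

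**Assumption 1.** The density of $Z$ is bounded away from zero on $[-1,1]^r$, and $X=g(Z)+V$ with $g$ elementary. The noise $V$ is independent of $Z$. Its law is a finite mixture $\sum_i\pi_i\,\mathcal N(v_i,\Sigma)$ with $\pi_i>0$ and $\Sigma\succ0$.

Such $g$ are dense among continuous maps, and such mixtures are dense among densities. Neither is known to the statistician. The dependence between $\varepsilon$ and $V$ is unrestricted. The rank condition is
$$\operatorname{Cov}\big(\mathbb E[X\mid Z]\big)\succ0. \tag{R}$$
Equivalently, $1,g_1,\dots,g_d$ are linearly independent.

### 2.2 Two-Stage Regression with Deep Features

A function is *piecewise affine* if it is affine on the interior of each of finitely many polyhedra that tile $\mathbb R^d$. This covers all ReLU networks, as well as regression trees and their finite ensembles. A *network class* $\mathcal F$ is a set of ReLU networks with a fixed architecture and uniformly bounded weights and biases.

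We have $m$ observations $(x_i,z_i)$ for stage 1 and $n$ independent observations $(\tilde y_i,\tilde z_i)$ for stage 2. Let $N=\min(m,n)\ge3$, and let $\mathcal F_N\subset\mathcal F$ correspond to a minimal $1/N$-net of the parameters. We analyse DFIV in the scalar form used by Kim et al. (2025):
$$\hat h_f=\arg\min_{h\in\mathcal G}\sum_{i=1}^m\big(f(x_i)-h(z_i)\big)^2,\qquad
\hat f=\arg\min_{f\in\mathcal F_N}\sum_{i=1}^n\big(\tilde y_i-\hat h_f(\tilde z_i)\big)^2. \tag{1}$$
Here $\mathcal G$ is any finite class of functions bounded by $\log N$ such that
$$\log|\mathcal G|\le(\log N)^{O(1)},\qquad \sup_{f\in\mathcal F}\min_{h\in\mathcal G}\|h-Tf\|_{P(Z)}=O(1/N).$$

Choosing $\mathcal G$ requires no knowledge of the first stage. Under Assumption 1, the functions $Tf$ extend holomorphically and with a uniform bound to a common neighbourhood of the cube, so their Chebyshev coefficients decay geometrically. We may therefore use clipped polynomials of degree at most $\log^2N$ with Chebyshev coefficients in $N^{-2}\mathbb Z\cap[-N,N]$, or ReLU networks approximating them (Yarotsky, 2017).

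**Assumption 2.** Given $Z$, the residual $Y-\mathbb E[Y\mid Z]$ is sub-Gaussian with a fixed parameter $\sigma\geq1$.

## 3 Identification and Convergence Rates

**Identification.** Our main result is that networks require no more of the instrument than linear models do.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *The rank condition (R) holds.*
2. *The class of affine functions is identified.*
3. *The class of all piecewise affine functions is identified.*

Thus, under (R), a ReLU network is distinguished from every other one, however large. Appendix E gives an extension to confounders that enter the first stage nonadditively.

**Convergence of DFIV.** The bound of Xu et al. (2021) is proportional to
$$\tau=\sup_{f\in\mathcal F,\ f\neq f_{\rm struct}}\frac{\|f-f_{\rm struct}\|_{P(X)}}{\|T(f-f_{\rm struct})\|_{P(Z)}}.$$
The construction in Appendix C shows that this ratio is already unbounded over pairs of networks with two hidden units. It can be replaced by a Hölder inequality.

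**Theorem 2.** *Let Assumption 1 and (R) hold. For every network class $\mathcal F$, there are $\kappa\in(0,1]$ and $C<\infty$ such that*
$$\|f-f'\|_{P(X)}\le C\,\|T(f-f')\|_{P(Z)}^{\kappa}\qquad\text{for all }f,f'\in\mathcal F. \tag{2}$$
*Under Assumption 2, any $\kappa$ satisfying (2) gives, uniformly over $f_{\rm struct}\in\mathcal F$,*
$$\mathbb E\|\hat f-f_{\rm struct}\|_{P(X)}^2\le C'(\log N)^{C'}N^{-\kappa}. \tag{3}$$

The bound covers degenerate networks, including those with coinciding units or arbitrarily thin linear regions. The exponent is not explicit, and may depend on the architecture and the first stage.

**The exact exponent for shallow networks.** Let $\mathcal S_k$ consist of the functions
$$p(x)+\sum_{j=1}^kc_j\,(w_j\cdot x+b_j)_+,\qquad |w_j|=1,\quad |b_j|,|c_j|\le1,$$
where $p$ is affine with coefficients in $[-1,1]$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $k\ge2$.*

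*(a) For every $m$, and even if the first stage is known, the minimax squared error over $\mathcal S_k$ is at least $c\,n^{-3/(4k-2)}$ for some $c>0$.*

*(b) Suppose that $g$ is a polynomial map, and that no nonzero polynomial of degree at most $4k-4$ vanishes on its image. Then (2) and (3) hold for $\mathcal S_k$ with $\kappa=3/(4k-2)$.*

In case (b), DFIV with $m\ge n$ is therefore minimax optimal up to logarithms.

**Comparison with fixed features.** Call an estimator *linear* if it is affine in $\tilde y_1,\dots,\tilde y_n$, with coefficient functions that depend arbitrarily on the remaining data. Sieve IV and kernel IV (Singh et al., 2019) are linear when their tuning does not use the outcomes.

**Proposition 1.** *Let Assumption 1 hold with $g$ polynomial and $r<d$. Then $Tf=0$ for some nonzero $f\in C_c^\infty(\mathbb R^d)$. Moreover, there is $c>0$ such that, for all $m,n$, every linear estimator has worst-case squared error at least $c$ over the single neurons*
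$$\{\pm(w\cdot x+b)_+:\ |w|\le1,\ |b|\le1\}.$$

## 4 Examples

### 4.1 A Scalar Instrument

Let $r=1$, with $d$ arbitrary. The first stage $g(z)=(z,z^2,\dots,z^d)$ satisfies (R). For $d\ge2$, smooth functions are not identified, and linear estimators are not uniformly consistent for one neuron. Nevertheless, all ReLU networks are identified, and DFIV has a polynomial rate over every network class.

The network $g_j(z)=\tanh(z-j)$ also satisfies (R), since its coordinates have distinct poles.

Finally, let $g_j(z)=z^{(4k-3)^{j-1}}$. Distinct monomials of degree at most $4k-4$ in $g$ are distinct powers of $z$, so Theorem 3(b) applies. This scalar instrument gives the same minimax exponent as the $d$-dimensional instrument $g(z)=z$.

### 4.2 Role of the Assumptions

In each row below, $r=1$, $d=2$, condition (R) holds, and yet $Tf=0$. So none of these hypotheses can simply be dropped from Theorem 1.

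| Hypothesis dropped | $g(z)$ | Coordinates of $V$ (i.i.d.) | $f(x)$ |
|---|---|---|---|
| $f$ piecewise affine | $(z,z^2)$ | standard normal | $x_2-x_1^2+1$ |
| $g$ analytic | $(z,\lvert z\rvert)$ | standard normal | $\lvert x_1\rvert-\lvert x_2\rvert$ |
| $g$ has an elementary formula | $(z,\mathbb E\lvert z+V_1\rvert)$ | standard normal | $x_2-\lvert x_1\rvert$ |
| $V$ a Gaussian mixture | $(z,\log(1+e^z))$ | standard logistic | $x_2-(x_1)_+$ |

## 5 Conclusion

For elementary first stages with Gaussian mixture noise, the linear rank condition is necessary and sufficient for identifying all ReLU networks. It also yields polynomial rates for DFIV in problems where nonparametric identification fails.

Several questions remain. Our constants may grow quickly with the dimension and the network size, and we do not know the exact exponent for deep architectures. We also assume that the minimizers in (1) are found, which gradient training does not guarantee.

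## References

Andrews, D. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics* 199.

Ax, J. (1971). On Schanuel's conjectures. *Ann. Math.* 93.

Bing, S., Wahl, J., Runge, J. (2026). Structural causal bottleneck models. arXiv:2603.08682.

Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Caetano, C., Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. *Econometric Theory* 37.

Chen, K.-T. (1977). Iterated path integrals. *Bull. AMS* 83.

Chen, X., Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Deneufchâtel, M., Duchamp, G., Hoang Ngoc Minh, V., Solomon, A. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. *Algebraic Informatics*.

D'Haultfœuille, X. (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory* 27.

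Françoise, J.-P., Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146.

Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Kang, L., Liu, J., Shi, J. (2026). Flow-based nonparametric instrumental variables regression: estimation, inference, and structural gradient recovery. arXiv:2612.22091.

Kelejian, H. (1971). Two-stage least squares and econometric systems linear in parameters but nonlinear in the endogenous variables. *JASA* 66.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29.

Kim, J., Meunier, D., Gretton, A., Suzuki, T., Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. *ICLR*.

Koyama, T. (2016). Holonomic modules associated with multivariate normal probabilities of polyhedra. *Funkcial. Ekvac.* 59.

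Lin, S., Lan, H., Syrgkanis, V. (2025). Learning treatment representations for downstream instrumental variable regression. Preprint.

Nesterov, Y., Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Newey, W., Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Pfister, N., Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. *UAI*.

Risch, R. (1976). Implicitly elementary integrals are elementary. *Proc. AMS* 57.

Rosenlicht, M. (1972). Integration in finite terms. *Amer. Math. Monthly* 79.

Singh, R., Sahani, M., Gretton, A. (2019). Kernel instrumental variable regression. *NeurIPS*.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Xu, L., Chen, Y., Srinivasan, S., de Freitas, N., Doucet, A., Gretton, A. (2021). Learning deep features in instrumental variable regression. *ICLR*.

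Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## A Identification of Piecewise Affine Functions

A linear change of coordinates makes $\Sigma=I$, and moving a constant from $g$ into the $v_i$ makes $g(z_0)=0$. Let $\varphi$ denote the standard normal density in the relevant dimension, and put
$$\bar f=\sum_i\pi_i f(\cdot+v_i),\qquad F=\bar f*\varphi,\qquad\text{so that}\qquad Tf=F\circ g .$$

We first reduce to a scalar instrument. Finitely many linearly independent analytic functions remain independent on a suitable finite set of interior points, and on small perturbations of that set. Approximate a path through these points by a polynomial path $\zeta:[0,1]\to(-1,1)^r$ with $\zeta(0)=z_0$. The functions stay independent along $\zeta$, and by analyticity so do their germs at $0$.

Under (R), we thus obtain an elementary curve $\gamma=g\circ\zeta$ with $\gamma(0)=0$ such that the germs $1,\gamma_1,\dots,\gamma_d$ are linearly independent. Being real, they are also independent over $\mathbb C$.

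### A.1 Iterated integral view of the smoothed network

A *letter* is an affine function $\ell(x)=b+w\cdot x$ with complex coefficients. We set
$$e_\ell(x)=\exp\big(-b\,w\cdot x-(w\cdot x)^2/2\big).$$
A *word* is a finite sequence of letters. For an analytic path $\xi$ with $\xi(0)=0$, define the iterated integrals
$$I_\emptyset=1,\qquad I_{\ell W}(t)=\int_0^te_\ell(\xi(s))\,(\ell\circ\xi)'(s)\,I_W(s)\,ds .$$
An *expression* $\theta$ is a finite list of terms $(p,W)$, where $p$ is a complex affine function and $W$ is a word. Its value along $\xi$ is
$$H_\theta[\xi]=\sum_{(p,W)\in\theta}p(\xi)\,I_W+\sum_{(p,\ell W')\in\theta}(\nabla p\cdot\nabla\ell)\,e_\ell(\xi)\,I_{W'}. \tag{4}$$
The second sum runs over the terms with a nonempty word.

The next lemma iterates the differential equations for Gaussian polyhedral probabilities; compare Koyama (2016).

**Lemma 1.** *Let $\bar f$ be piecewise affine, with pieces $p_Q$ on polyhedra $Q$. There is a real expression $\theta$ such that $F\circ\xi=H_\theta[\xi]$ for every real path $\xi$. Its words have length at most $d$, and its letters have $|w|=1$. The number of terms is bounded in terms of $d$ and the numbers of polyhedra and facets. Each term has the form $(c\,p_Q,W)$ with $|c|\le\prod_{\ell\in W}e^{-\ell(0)^2/2}$.*

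*Proof.* For a nonempty polyhedron $Q$ of any dimension, let $\Pi_Q$ be the orthogonal projection onto its affine hull. Define
$$\Phi_Q(x)=\int_Q\varphi(y-\Pi_Qx)\,dy\in[0,1],$$
where the density and the integral are taken within that hull. If $Q$ has no facets, then $\Phi_Q=1$.

For a facet $Q'$ of $Q$, let $\ell_{QQ'}$ be the affine function that vanishes on $Q'$ and whose gradient is the inward unit normal within the hull of $Q$. For $y\in Q'$, Pythagoras' theorem gives
$$\varphi(y-\Pi_Qx)=\varphi(\ell_{QQ'}(x))\,\varphi(y-\Pi_{Q'}x).$$
The divergence theorem therefore yields
$$\nabla\Phi_Q=\sum_{Q'}\varphi(\ell_{QQ'})\,\Phi_{Q'}\,\nabla\ell_{QQ'}. \tag{5}$$
Since $\varphi(\ell)=\varphi(\ell(0))\,e_\ell$, integrating (5) along $\xi$ and iterating gives
$$\Phi_Q(\xi)=\sum_{Q=Q_0\supset\dots\supset Q_j}\Big(\Phi_{Q_j}(0)\prod_{i=1}^j\varphi(\ell_i(0))\Big)I_{\ell_1\cdots\ell_j},\qquad \ell_i=\ell_{Q_{i-1}Q_i}. \tag{6}$$
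The sum is over all chains of successive facets, with $j\ge0$.

For full-dimensional $Q$ and affine $p$, the identity $\nabla_x\varphi(y-x)=(y-x)\varphi(y-x)$ shows that
$$\int_Qp(y)\varphi(y-x)\,dy=p(x)\Phi_Q(x)+\nabla p\cdot\nabla\Phi_Q(x).$$
Substitute (6) in the first term, and (5) followed by (6) in the second. Summing over $Q$ gives (4). ∎

### A.2 Independence along elementary curves

An *elementary field* $\mathbb K$ is a field of meromorphic germs at $t=0$ obtained from $\mathbb C(t)$ by successively adjoining finitely many exponentials or logarithms. It is closed under $D=d/dt$, and its field of constants is $\mathbb C$.

We use three classical facts.

- Elements of $\mathbb K$ are algebraically independent over $\mathbb C$ if and only if their Kähler differentials are linearly independent over $\mathbb K$.
- For a nonconstant holomorphic germ $s$, the germs $s$ and $e^s$ are algebraically independent.
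- The function $e^{-u^2/2}$ has no antiderivative in $\mathbb C(u,e^{-u^2/2})$. This is due to Liouville; see Rosenlicht (1972).

The use of differentials in the next proof follows Ax (1971) and Risch (1976).

**Lemma 2.** *Let $u_1,\dots,u_q$ be nonconstant holomorphic germs in an elementary field $\mathbb K$, with $u_j\ne\pm u_l$ for $j\ne l$. Suppose that $E_j=e^{-u_j^2/2}\in\mathbb K$, and put $a_j=E_jDu_j$. Then no nontrivial $\mathbb C$-linear combination of the $a_j$ lies in $D\mathbb K$.*

*Proof.* *Step 1: commuting derivations.* Each transcendental step in the construction of $\mathbb K$ adjoins one member of a pair $(\alpha_i,\beta_i)$ with $\beta_i=e^{\alpha_i}$, the other member being already present. Put $\eta_i=d\beta_i/\beta_i-d\alpha_i$. By triangularity, $dt$ and the $\eta_i$ form a basis of the differentials of $\mathbb K$ over $\mathbb C$.

Since $dt(D)=1$ and $\eta_i(D)=0$, the dual basis consists of $D$ and further derivations $\partial_i$. The basis forms are closed, so these derivations commute.

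*Step 2: separation by eigenvalues.* Let $n_{ij}=\partial_iE_j/E_j+u_j\partial_iu_j$. Then
$$Dn_{ij}=\partial_i(DE_j/E_j+u_jDu_j)=0,$$
so $n_{ij}\in\mathbb C$. Direct calculation gives
$$\frac{dE_j}{E_j}+u_j\,du_j=\sum_in_{ij}\eta_i,\qquad \partial_ia_j=n_{ij}a_j+D(E_j\partial_iu_j). \tag{7}$$
The $\partial_i$ act on the vector space $\mathbb K/D\mathbb K$. By (7), the class of $a_j$ lies in their joint eigenspace with eigenvalues $(n_{ij})_i$. Distinct joint eigenspaces are independent. It therefore suffices to rule out a relation $\sum_jc_ja_j=Dv$, with $v\in\mathbb K$, in which $n_{ij}=n_i$ does not depend on $j$.

In that case, (7) shows that $E_j/E_1$ and $u_j^2-u_1^2$ have linearly dependent differentials. Hence $u_j^2-u_1^2$ is a constant $\lambda_j$, and these constants are distinct. Put
$$s=u_1^2,\qquad E=e^{-s/2},\qquad \rho=\sum_jc_je^{-\lambda_j/2}u_j .$$
Then $Dv=E\,D\rho$, and $\rho$ is algebraic over $\mathbb C(s)$.

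*Step 3: $v$ is algebraic over $\mathbb C(s,E)$.* Let $\eta=dE/E+ds/2=\sum_in_i\eta_i$. This form is nonzero, because $s$ and $E$ are algebraically independent.

Summing the second identity in (7) with coefficients $c_j$ gives $D(\partial_iv-E\partial_i\rho-n_iv)=0$. Thus the form $dv-E\,d\rho-v\eta$ has constant coefficients in our basis, and so it is closed. Taking its exterior derivative and using $ds\wedge d\rho=0$, we obtain
$$(dv-E\,d\rho)\wedge\eta=0 .$$
Hence $dv\in\mathbb K\,ds+\mathbb K\,dE$, which proves the claim.

*Step 4: reduction to Liouville's theorem.* Take a finite Galois extension of $\mathbb C(s,E)$ containing $v$ and all the $u_j$, with group $\Gamma$. The derivation $d/ds$ extends uniquely to it and commutes with $\Gamma$.

The characters $\chi_j(\omega)=\omega(u_j)/u_j\in\{\pm1\}$ of $\Gamma$ are distinct, since $(s+\lambda_j)(s+\lambda_l)$ is not a square in $\mathbb C(s,E)$ for $j\ne l$. Put
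$$y_j=|\Gamma|^{-1}\sum_{\omega\in\Gamma}\chi_j(\omega)\,\omega(v).$$
Then $y_j/u_j$ is fixed by $\Gamma$, so $y_j\in\mathbb C(u_j,E_j)$. Orthogonality of characters gives $dy_j/ds=c_jE_j/(2u_j)$, that is, $dy_j/du_j=c_je^{-u_j^2/2}$. Liouville's theorem forces $c_j=0$. ∎

The next step is a known argument (K.-T. Chen, 1977; Deneufchâtel et al., 2011).

**Lemma 3.** *In the setting of Lemma 2, let $J_\emptyset=1$ and $J_{jW}=\int_0^ta_jJ_W$ for words $W$ in $\{1,\dots,q\}$. The germs $J_W$ are linearly independent over $\mathbb K$.*

*Proof.* Suppose that $\sum_Wc_WJ_W=0$ is a nontrivial relation. Choose it with the smallest maximal word length, and then with the fewest words of that length. This length is positive. Normalize the coefficient of one longest word $j_0W_0$ to be 1.

Differentiating gives a relation with coefficients $Dc_W+\sum_ja_jc_{jW}$. It has fewer words of the maximal length, so all its coefficients vanish. In particular, the coefficients $c_{jW_0}$ are constants, and $\sum_jc_{jW_0}a_j=-Dc_{W_0}$. This contradicts Lemma 2. ∎

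**Lemma 4.** *Assume (R). If a complex expression satisfies $H_\theta[\gamma]=0$, then $H_\theta[\xi]=0$ for every path $\xi$.*

*Proof.* We *reduce* $\theta$ by the following operations, none of which changes (4) on any path.

- Delete each term containing a letter with $w=0$.
- Choose one representative of each pair $\pm\ell$, changing the sign of $p$ whenever a letter is replaced by its negative.
- Merge terms with equal words, and delete terms with $p=0$.

The germs $u=\ell\circ\gamma$ of the remaining letters are nonconstant and distinct up to sign, by (R). Take an elementary field containing the $\gamma_j$ and all the $e^{-u^2/2}$. Along $\gamma$, the $I_W$ are nonzero constant multiples of the germs in Lemma 3, and hence are independent over this field.

Suppose that some term remains, and let $(p,W)$ have a longest word. The second sum in (4) involves only shorter words. So the coefficient of $I_W$ in $H_\theta[\gamma]$ is $p(\gamma)$, which is nonzero by (R). This contradicts $H_\theta[\gamma]=0$. The reduced expression is therefore empty. ∎

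### A.3 Identification proof

It remains to undo the mixture. We give a local statement, which is also needed for the rates. Write $B(x,R)$ for an open ball.

**Lemma 5.** *Let $f$ be affine on each chamber of an arrangement of at most $L$ hyperplanes in $\mathbb R^d$. Let $\bar f=\sum_i\pi_if(\cdot+v_i)$ be a nonempty finite sum with $\pi_i>0$ and $|v_i|\le\rho$. There is $R=R(d,L,\rho)$ such that $\bar f=0$ a.e. on $B(0,R)$ implies $f=0$ a.e. on $B(0,1)$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Put $R'=R(d-1,L,2\rho)$ and $R=1+\rho+L(R'+2\rho)$.

Say that $f$ *breaks* along a hyperplane $H$ within a ball if the jump of $f$, or of its normal derivative, across $H$ is not a.e. zero there. Suppose that $f$ breaks along $H=\{w\cdot x=b\}$ within $B(0,\varrho)$, where $\varrho+R'+2\rho\le R$. Let $J$ be this jump, a piecewise affine function on $H$. Let $S$ be the set of indices minimizing $w\cdot v_i$, and fix $i_0\in S$.

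By the induction hypothesis, applied around a point of $H$, the function $\sum_{i\in S}\pi_iJ(\cdot+v_i-v_{i_0})$ is not a.e. zero on $H\cap B(0,\varrho+R')$. It is the contribution of $S$ to the corresponding jump of $\bar f(\cdot-v_{i_0})$. That jump vanishes, so an index outside $S$ also contributes. Hence $f$ breaks along a parallel hyperplane with larger offset, within $B(0,\varrho+R'+2\rho)$.

A break within $B(0,1+\rho)$ would thus produce $L+1$ distinct hyperplanes, which is impossible. So $f$ is affine on that ball. Since $\bar f=0$ on $B(0,1)$, this affine function is zero. ∎

*Proof of Theorem 1.* For affine $p$ we have $Tp=p(\mathbb E[X\mid Z])$, so statements 1 and 2 are equivalent. Statement 3 implies statement 2.

Now assume (R), and let $f$ be piecewise affine with $Tf=0$. By continuity, $F\circ\gamma=0$. By Lemmas 1 and 4, $F$ vanishes along every line through the origin. Gaussian convolution is injective on tempered distributions, so $\bar f=0$ a.e. Applying Lemma 5 to the translates of $f$ gives $f=0$ a.e. Piecewise affine functions form a vector space, so statement 3 follows. ∎

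## B Convergence Rate of DFIV

Throughout this appendix, $f$ ranges over differences of two members of $\mathcal F$, and $\lesssim$ hides constants independent of $f$. Both $f$ and $\bar f$ belong to network classes. Their Lipschitz constants, their numbers of pieces and facets, and the coefficients of their affine pieces are therefore uniformly bounded.

### B.1 From the instrument to finitely many moments

We use the ideal generated by Taylor coefficients, as in the theory of Bautin ideals (Françoise and Yomdin, 1997).

**Lemma 6.** *Assume (R). For every $K$ there is $c>0$ such that*
$$\max_{|\alpha|\le K}\Big|\int\bar f(x)\,x^\alpha\varphi(x)\,dx\Big|\lesssim\|Tf\|_{P(Z)}^c .$$

*Proof.* After padding with zero terms, the expressions from Lemma 1 all have the same list of word lengths. The complex expressions of this shape form a finite-dimensional coordinate space.

Let $h_j(\theta)$ be the $j$th derivative at $0$ of $H_\theta[\gamma]$, and let $F_j(\theta,u)$ be that of $H_\theta[t\mapsto tu]$. Both are polynomials, because the exponent in $e_\ell(\xi(t))$ vanishes at $t=0$.

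By Hilbert's basis theorem, finitely many $h_0,\dots,h_J$ generate the ideal of all the $h_j$. By Lemma 4, every $F_j$ vanishes on their common complex zeros. The Nullstellensatz then gives an integer $M$ and polynomials $q_{ij}$ with
$$F_j(\theta,u)^M=\sum_{i\le J}q_{ij}(\theta,u)\,h_i(\theta),\qquad j\le K. \tag{8}$$

Let $\theta$ be the expression for $\bar f$, and suppose that $\max_{i\le J}|h_i(\theta)|\le\delta$ with $0<\delta\le1/2$. The offsets $\ell(0)$ are not uniformly bounded, so we truncate. Define $R$ by $e^{-R^2/4}=\delta$. Obtain $\theta'$ by setting to zero all coordinates of each term that contains a letter with $|\ell(0)|>R$.

Each term contributes to $h_i$ and $F_j$ linearly in $p$ and polynomially in its letters. By the coefficient bound in Lemma 1, truncation changes $h_i$ and $F_j$ by $O(\delta)$, for $i\le J$, $j\le K$ and $|u|\le1$. Moreover, $|\theta'|\lesssim R$. Applying (8) to $\theta'$ gives
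$$|F_j(\theta,u)|\lesssim\delta+(R^{O(1)}\delta)^{1/M}\lesssim\delta^{1/(2M)}.$$
The final bound also holds when $\delta>1/2$, because the left side is uniformly bounded.

The $F_j(\theta,u)$ are the directional derivatives of $F$ at $0$, and so they control its partial derivatives of order at most $K$. These are the integrals of $\bar f\varphi$ against the Hermite polynomials, which span the polynomials of degree at most $K$.

Finally, $h_i(\theta)=(Tf\circ\zeta)^{(i)}(0)$, and $Tf$ has uniformly bounded derivatives of every order. For an integer $q>J+r/2$, Sobolev embedding and interpolation on the cube give
$$\max_{i\le J}|h_i(\theta)|\lesssim\|Tf\|_{H^q}\lesssim\|Tf\|_{L_2}^{1/2}\|Tf\|_{H^{2q}}^{1/2}\lesssim\|Tf\|_{P(Z)}^{1/2}. \qquad∎$$

### B.2 From moments to the function

We next construct a polynomial of bounded degree that nearly matches the sign of a piecewise affine function. The degree does not depend on the shapes of the pieces. The construction uses the Dikin ellipsoids of interior-point methods (Nesterov and Nemirovskii, 1994).

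**Lemma 7.** *Let $h$ be affine and of constant sign on each chamber of an arrangement of $L$ hyperplanes. There is a nonzero polynomial $Q$, of degree at most $K(L,d)$, with*
$$\int hQ\varphi\ge\frac12\int|hQ|\varphi .$$

*Proof.* Let the hyperplanes be $\{\ell_j=0\}$, put $\Lambda=\prod_j\ell_j$, and let $s\ge4$ be an integer. On each chamber $C$, the strictly convex function
$$\Psi(x)=-2s\log|\Lambda(x)|+|x|^2/2$$
has a minimizer $x_C$. Define
$$u_j(y)=\frac{\nabla\ell_j\cdot y}{\ell_j(x_C)},\qquad |y|_C^2=\sum_ju_j(y)^2+\frac{|y|^2}{2s}.$$
The ellipsoid $\mathcal E_C=\{|x-x_C|_C<1\}$ lies in $C$. By stationarity at $x_C$,
$$\Psi(x_C+y)-\Psi(x_C)=2s\sum_j\big(u_j-\log(1+u_j)\big)+|y|^2/2 .$$
This is at most $2s|y|_C^2$ when $|y|_C\le1/2$, and at least $s|y|_C^2/2$ when $|y|_C\le1$. By convexity, it is at least $s|y|_C/2$ on $C\setminus\mathcal E_C$.

Set
$$P(x)=\prod_{C:\ h<0\text{ on }C}\big(|x-x_C|_C^2-1\big),\qquad Q=P\Lambda^{2s}.$$
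The ellipsoids are disjoint, so $hQ\ge0$ on each of them. On a chamber $C$, the function $hP$ agrees with a polynomial $S$ of degree at most $\nu=2^{L+1}+1$. Also, $|hQ|\varphi$ is a constant multiple of $|S|e^{-\Psi}$ there.

Use coordinates $y$ centred at $x_C$ in which $|\cdot|_C$ is Euclidean, and let $A=\int_{|y|\le s^{-1/2}}|S|$. Equivalence of norms on polynomials, after rescaling, gives
$$|S(y)|\le C_{\nu,d}\,s^{(\nu+d)/2}|y|^\nu A\qquad\text{for }|y|\ge1.$$
Consequently,
$$\int_{\mathcal E_C}|S|e^{\Psi(x_C)-\Psi}\ge e^{-2}A,\qquad
\int_{C\setminus\mathcal E_C}|S|e^{\Psi(x_C)-\Psi}\le C_{\nu,d}\,A\,s^{(\nu+d)/2}\int_{|y|\ge1}|y|^\nu e^{-s|y|/2}dy .$$
For $s$ large enough in terms of $L$ and $d$ alone, the second integral is at most a third of the first. Summing over the chambers proves the claim, since $(1-\frac13)/(1+\frac13)=\frac12$. ∎

### B.3 Convergence proof

We use two standard results.

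*Łojasiewicz inequality* (Bochnak et al., 1998, Corollary 2.6.7). Let $A_1,A_2$ be continuous semialgebraic functions on a compact semialgebraic set, such that $A_2=0$ implies $A_1=0$. Then $|A_1|\le C|A_2|^c$ for some $C$ and some $c\in(0,1]$.

*Least squares over a finite class.* Suppose that the members of $\mathcal H$ and the regression function $h^*$ are bounded by $M$, and that the noise is conditionally $\sigma$-sub-Gaussian. Bernstein's inequality for the excess losses and a union bound give, with probability at least $1-\delta$,
$$\|\hat h-h^*\|^2\le3\min_{h\in\mathcal H}\|h-h^*\|^2+C(M^2+\sigma^2)\frac{\log(2|\mathcal H|/\delta)}{n}. \tag{9}$$

*Proof of Theorem 2.* *Step 1: a bound on $\bar f$.* Apply Lemma 7 to $\bar f$, using the facet hyperplanes and the zero sets of the nonconstant affine pieces. We may take $K\ge10$. Normalize $Q$ so that its coefficient vector has norm 1.

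Fix $x$, and let $\epsilon=\min(|\bar f(x)|,1)$. By the Lipschitz bound, $|\bar f|\ge\epsilon/2$ on a ball of radius $c_0\epsilon\le1$ around $x$. By equivalence of norms, the integral of $|Q|$ over this ball is at least a constant times $\epsilon^{d+K}(1+|x|)^{-K}$. Lemmas 6 and 7 now give
$$\epsilon^{K+d+1}\lesssim e^{|x|^2}\|Tf\|_{P(Z)}^c .$$
Since $|\bar f(x)|\lesssim(1+|x|)\epsilon$ and $K+d+1\ge12$, there is $c_1>0$ such that
$$|\bar f(x)|\lesssim e^{|x|^2/10}\|Tf\|_{P(Z)}^{c_1}. \tag{10}$$

*Step 2: a bound on $f$.* By positive homogeneity of the ReLU, the functions $f(x+\cdot)/(1+|x|)$ lie in a single network class, for all $f$ and $x$. Take its parameter set to be a closed cube.

For $h$ in this class, $\sup_{B(0,1)}|h|$ and $\sup_{B(0,R)}|\bar h|$ are continuous semialgebraic functions of the parameters. With $R$ from Lemma 5, the first vanishes whenever the second does. The Łojasiewicz inequality and (10) give
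$$|f(x)|\lesssim(1+|x|)\Big(\sup_{B(x,R)}|\bar f|\Big)^{c_2}\lesssim e^{|x|^2/8}\|Tf\|_{P(Z)}^{c_1c_2}.$$
As $X$ is a bounded vector plus a standard Gaussian, $\mathbb E e^{|X|^2/4}<\infty$. This proves (2).

*Step 3: the estimator.* For $h\in\mathcal F$, the stage 1 noise $h(X)-Th(Z)$ is conditionally sub-Gaussian, because $h$ is Lipschitz. Also, $\log|\mathcal F_N|\lesssim\log N$. Apply (9) to each stage 1 regression and take a union bound. With probability at least $1-1/N$,
$$\max_{h\in\mathcal F_N}\|\hat h_h-Th\|_{P(Z)}^2\lesssim\delta_N^2:=(\log N)^{O(1)}/N .$$

Given the stage 1 data, stage 2 is least squares over a finite class with regression function $Tf_{\rm struct}$. Some member of $\mathcal F_N$ is within $O(1/N)$ of $f_{\rm struct}$ in $\|\cdot\|_{P(X)}$. Hence (9) and the triangle inequality give $\|T(\hat f-f_{\rm struct})\|_{P(Z)}\lesssim\delta_N$ with probability at least $1-2/N$. Use (2) on this event, and the boundedness of $\mathcal F$ in $L_2$ on its complement. This proves (3). ∎

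## C Exact Exponent for Shallow Networks

The denominator $4k-2$ arises from moment matching, as it does for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

*Proof of Theorem 3(a).* In the original coordinates, and for small $\eta>0$, let
$$\Delta(x)=4^{-k}\sum_{j=0}^{2k-1}(-1)^j\binom{2k-1}{j}(x_1-j\eta)_+ .$$
This is a difference $f-f'$ of two members of $\mathcal S_k$. It equals $\eta\,\chi(x_1/\eta)$ for a fixed nonzero function $\chi$ of compact support, so $\|\Delta\|_{P(X)}^2\asymp\eta^3$.

On the other hand, $T\Delta$ is a finite difference of order $2k-1$ of the smooth function $b\mapsto\mathbb E[(X_1-b)_+\mid Z]$. Hence $|T\Delta|\lesssim\eta^{2k-1}$.

Consider the outcomes $Y=Tf(Z)+\xi$ and $Y=Tf'(Z)+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $(X,Z)$. These are valid IV models with structural functions $f$ and $f'$, as in the reduction of Chen and Reiss (2011). The Kullback–Leibler divergence between the two data distributions is $O(n\eta^{4k-2})$. Le Cam's two-point bound with $\eta\asymp n^{-1/(4k-2)}$ proves the claim. ∎

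For part (b) we use Kergin interpolation (Kergin, 1980). Given $q+1$ points in a fixed ball and a function $\chi\in C^q$, there is an interpolating polynomial of degree at most $q$ whose coefficients are $O(\|\chi\|_{C^q})$, uniformly in the points.

*Proof of Theorem 3(b).* Let $\kappa=3/(4k-2)$. It suffices to prove (2). If it fails, there are differences $f_\nu$ of members of $\mathcal S_k$ with $\|f_\nu\|_{P(X)}/\|Tf_\nu\|_{P(Z)}^\kappa\to\infty$.

In coordinates where $\Sigma=I$, write
$$f_\nu=p_\nu+\int|\ell|\,d\mu_\nu(\ell).$$
Here $p_\nu$ is affine, and $\mu_\nu$ has at most $2k$ atoms $\ell=(b,w)\in\mathbb R^{d+1}$ with $|w|=1$. The coefficients of $p_\nu$, the atoms, and their masses are bounded. Pass to a subsequence along which the atoms converge. Since $|\ell|=|-\ell|$, we can arrange that no two limiting normals are opposite.

Let $M_\nu$ be the largest absolute value among the coefficients of $p_\nu$ and the moments of $\mu_\nu$ of degree at most $2k-1$. Kergin interpolation gives
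$$\Big|\int\chi\,d\mu_\nu\Big|\lesssim M_\nu\|\chi\|_{C^{2k-1}}. \tag{11}$$

*Step 1: $\|f_\nu\|_{P(X)}\lesssim M_\nu^\kappa$.* For $\|u\|_{P(X)}=1$, put $\chi(\ell)=\mathbb E[u(X)|\ell(X)|]$. On a fixed bounded neighbourhood of the atoms where $|w|\ge1/2$, the Cauchy–Schwarz inequality gives
$$|\nabla\chi(\ell)-\nabla\chi(\ell')|^2\lesssim\mathbb E\big[(1+|X|^2)\mathbf 1\{\ell(X)\ell'(X)\le0\}\big]\lesssim|\ell-\ell'|.$$
The last step holds because the event forces $|\ell(X)|\le|\ell-\ell'|(1+|X|)$, and the density of $X$ is bounded by a multiple of a Gaussian density.

After a cutoff, $\chi$ therefore has bounded $C^{3/2}$ norm. Mollifying at scale $\eta$ and using (11), we get
$$\Big|\int\chi\,d\mu_\nu\Big|\lesssim\eta^{3/2}+M_\nu\,\eta^{3/2-(2k-1)}.$$
The choice $\eta=M_\nu^{1/(2k-1)}$ proves the claim. It follows that $\|Tf_\nu\|_{P(Z)}/M_\nu\to0$.

*Step 2: a limit that vanishes everywhere.* By (11), a subsequence of $(p_\nu,\mu_\nu)/M_\nu$ converges to a pair $(p,\mu)$. Here $\mu$ is a distribution with finite support and order at most $2k-1$. Its action depends only on the restriction of a test function to $\{|w|=1\}$. Some coefficient of $p$, or some moment of $\mu$, is nonzero.

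Let $\Phi$ be the standard normal distribution function. The Gaussian smoothing of $|s|$ is $\psi(s)=s(2\Phi(s)-1)+2\varphi(s)$. Put
$$F_\infty(x)=\sum_i\pi_i\Big(p(x+v_i)+\mu\big[\ell\mapsto\psi(\ell(x+v_i))\big]\Big).$$
Then $Tf_\nu/M_\nu\to F_\infty\circ g$ pointwise, so $F_\infty\circ g=0$ by Step 1. Since $\psi''=2\varphi$, carrying out the derivatives in $\mu$ gives
$$F_\infty=P_0+\sum_j\big(P_j\,\Phi(\ell_j)+Q_j\,\varphi(\ell_j)\big).$$
The $\ell_j$ are nonconstant affine functions, distinct up to sign. The $P_j$ and $Q_j$ are polynomials of degree at most $(2k-1)+(2k-3)=4k-4$.

Choose $\zeta$ so that the monomials of degree at most $4k-4$ remain independent along the polynomial curve $\gamma=g\circ\zeta$. Lemma 3 gives $P_j(\gamma)=0$ for $j\ge1$.

The polynomials $0$ and $\ell_j(\gamma)^2$ have pairwise nonconstant differences. Indeed, $(\ell_j-\ell_l)(\gamma)$ and $(\ell_j+\ell_l)(\gamma)$ are nonzero, and they are not both constant. So $1$ and the $\varphi(\ell_j(\gamma))$ are linearly independent over $\mathbb C(t)$, and $P_0(\gamma)=Q_j(\gamma)=0$. By the choice of $\zeta$, all these polynomials vanish identically. Thus $F_\infty=0$ on $\mathbb R^d$.

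*Step 3: contradiction.* Integrate $F_\infty$ against the Laplacian of a Schwartz function $\xi$, and let $\omega(y)=\mathbb E\,\xi(y-V)$. For $|w|=1$, the Laplacian of $|\ell|$ is twice the surface measure on $\{\ell=0\}$. The Fourier slice formula therefore gives
$$\mu\Big[(b,w)\mapsto\int_{\mathbb R}\hat\omega(sw)\,e^{-isb}\,ds\Big]=0 .$$

The characteristic function of $V$ has no zeros in some ball $B(0,s_0)$. We can thus choose $\xi$ so that $\hat\omega(sw)=\chi(s)A(w)$ for $s>0$. Here $\chi\in C_c^\infty(0,s_0)$ is arbitrary, and $A$ is any smooth function on the sphere that vanishes near the negatives of the limiting normals.

It follows that $\mu[A(w)e^{-isb}]=0$ for $0<s<s_0$, and by analyticity for all $s$. As $A$ is arbitrary near the limiting normals, all moments of $\mu$ vanish, and so $\mu=0$. Then $F_\infty=0$ gives $p=0$, a contradiction. ∎

## D Failure of Fixed Features

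*Proof of Proposition 1.* Work first in coordinates where $\Sigma=I$. Since $d>r$, the polynomials $g_1,\dots,g_d$ are algebraically dependent, so $q\circ g=0$ for some nonzero real polynomial $q$. Let $Q(x)=\prod_iq(x-v_i)$.

The operators $x_j-\partial_j$ commute, and
$$\big((x_j-\partial_j)u\big)*\varphi=x_j\,(u*\varphi).$$
Take a nonzero $u\in C_c^\infty$ and put $f_*=Q(x-\nabla)u\in C_c^\infty$. Then $f_**\varphi=Q\cdot(u*\varphi)$ is nonzero, but it vanishes at every point $g(z)+v_i$. Hence $f_*\ne0$ and $Tf_*=0$.

Return to the original coordinates. Fourier inversion in polar form gives $f_*(x)=\int_{|w|=1}\rho_w(w\cdot x)\,dw$, where $\hat\rho_w(s)$ is a constant multiple of $|s|^{d-1}\hat f_*(sw)$. As $d\ge2$, the Fourier transform of $\rho_w''$ has three integrable derivatives. So $|\rho_w''(b)|\lesssim(1+|b|)^{-3}$, uniformly in $w$. Since $\rho_w$ and $\rho_w'$ vanish at infinity,
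$$f_*(x)=\iint(1+|b|)\,\rho_w''(b)\,\Big(\frac{w\cdot x-b}{1+|b|}\Big)_+db\,dw .$$
The mixing measure is finite. Hence, for some $c_0>0$, both $c_0f_*$ and $-c_0f_*$ are probability mixtures of the stated neurons.

In the model $Y=Tf(Z)+\xi$ of Appendix C, the error of a linear estimator is affine in $f$. By Jensen's inequality, its risk at $\pm c_0f_*$ is at most its worst risk over the neurons. These two functions generate the same data distribution, so one of the two risks is at least $c_0^2\|f_*\|_{P(X)}^2$. ∎

## E Nonadditive Confounders

In the image experiment of Xu et al. (2021), the confounder enters the mean of the treatment nonadditively. That image generator is not elementary, so our results do not cover the experiment itself. Identification does, however, extend to first stages with this nonadditive structure.

**Proposition 2.** *Let $Z$ be as in Assumption 1. Suppose that $X$ given $Z=z$ has the finite mixture law $\sum_i\pi_i\,\mathcal N(g^{(i)}(z),\Sigma_i)$, with $\pi_i>0$, $\Sigma_i\succ0$ and $(g^{(i)})_i$ elementary. Suppose also that the coordinates of $g^{(1)}$ are linearly independent modulo the span of the constants and the coordinates of the other $g^{(i)}$. Then all piecewise affine functions are identified.*

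*Proof.* Let $f$ be piecewise affine with $Tf=0$. Choose $\zeta$ to preserve the independence of a basis for the span of $1$ and all the coordinates. Apply Lemma 1 to each component, in its own centred and whitened coordinates. Reduce the expression of the first component as in Lemma 4.

Then $Tf\circ\zeta$ is a combination, over an elementary field, of the iterated integrals in Lemma 3. Their germs $u$ are the nonconstant letters evaluated along the respective curves, taken up to sign. By hypothesis, no germ from the first component agrees up to sign with a germ from another component.

Suppose that the first expression has a nonempty word, and let $(p,W)$ be a term with a longest word. The coefficient of $I_W$ in $Tf\circ\zeta$ is $\pi_1$ times $p$ evaluated along the first curve. This is nonzero, contradicting Lemma 3.

So the convolution of $f$ with $\mathcal N(0,\Sigma_1)$ is affine, and $f$ agrees a.e. with an affine function $p$. Finally, $0=Tf=\sum_i\pi_i\,p(g^{(i)})$ forces $p=0$, by the independence hypothesis. ∎
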